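# Partial Optimality in Higher-Order Correlation Clustering up to the Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known subset join conditions for cubic correlation clustering compare the cheapest way of splitting a node set $H$ with the attraction across its entire boundary. We establish a join condition for general graphs and costs of any order $k$ that contains these conditions. It charges a node for its part of the boundary only with the probability that a random improving map moves this node. For dense sets $H$, we determine exactly how much noise a join can tolerate at every node: a relative deviation of $1/k$ for real costs, and a fraction $\sqrt5-2$ of wrong signs for cubic costs $\pm1$. At any fixed distance below these thresholds, all such joins are certified in polynomial time. For complete instances with bounded cost ratio and $k\ge3$, a linear-time algorithm reduces the number of attractive hyperedges to a constant times the optimal number of disagreements. On the partition data set of Stein, Andres and Di Gregorio, our conditions asymptotically fix all variables, whereas the conditions they implement fix none.

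## 1 Introduction

We consider the task of partitioning a finite set when costs are attached to its small subsets.

**Definition 1.** Let $k\ge2$ be fixed, let $V$ be a set of $n$ nodes, and call the subsets $e\subseteq V$ with $2\le|e|\le k$ *hyperedges*. A partition $\Pi$ of $V$ *joins* a set if the set lies in one cluster, and *splits* it otherwise. Let $x^\Pi_e=1$ if $\Pi$ joins $e$, and $x^\Pi_e=0$ otherwise. Given costs $c_e\in\mathbb R$, *correlation clustering of order $k$* is the problem
$$\min_\Pi\ \phi_c(\Pi),\qquad \phi_c(\Pi):=\sum_e c_e\,x^\Pi_e .$$

Cubic correlation clustering for a general graph is the case $k=3$, with cost zero for all absent edges and triples. Clusters need not be required to be connected, because decomposing a cluster into its connected components splits no clique.

The problem is NP-hard. Stein, Andres and Di Gregorio (2025) establish conditions under which a part of an optimal solution can be fixed nevertheless. We refer to their statement number $t$ as S$t$. Their subset conditions S18–S22 rest on one map, which turns a node set $H$ into a cluster of its own. This map gives up the whole boundary of $H$ even if only one node of $H$ is misplaced. Here, we also allow $H$ to move into one of the clusters it meets, chosen at random. This improves their results in four ways.

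Firstly, we obtain a join condition for arbitrary costs of any order that contains S18–S22 (Proposition 5). We give two polynomial-time tests for a given set $H$ (Proposition 12).

Secondly, we find the exact noise tolerance of dense sets. Suppose each node of $H$ should ideally lie in $D$ hyperedges of cost $-1$ inside $H$. Condition S22 tolerates a boundary attraction of $D$ *in total*. We tolerate a deviation of $D/k$ *at every node* (Corollary 9). For cubic costs $\pm1$, we tolerate $(\sqrt5-2)D$ wrong signs at every node (Proposition 10). With any larger constants, the conclusions are false.

Thirdly, we certify these joins without being given $H$, in polynomial time at any fixed distance below the thresholds (Corollary 14). For complete instances with bounded cost ratio, we give a linear-time algorithm whose worst-case guarantee is optimal up to a constant factor (Proposition 15).

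Fourthly, we prove separations. Flipping a fraction $O(1/n)$ of the signs can disable every condition of Stein et al. (2025), while ours solve the instance (Proposition 16). Our conditions also solve their partition data set asymptotically at every fixed noise level (Proposition 17).

## 2 Related Work

Higher-order correlation clustering is due to Kim et al. (2014). We use improving maps in the sense of Shekhovtsov (2014). The closest work is that of Stein et al. (2023, 2025), which extends the subgraph criterion of Lange et al. (2019) to cubic costs. For $k=2$, the almost-clique rule of Böcker et al. (2011) is of the same kind, and Schulz et al. (2022) apply it exhaustively in polynomial time. Moving a node to the cluster of a similar node underlies the critical cliques of Guo (2009) and the similar-neighborhood rule of Böcker et al. (2011). Our maps interpolate between such moves and the isolation of $H$.

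For $k=2$, complete graphs and costs $\pm1$, it is known that optimal solutions do not split a set in which every node has a small fraction of disagreements. Such *atoms* are used in the preclustering of Cohen-Addad et al. (2023) and Cao et al. (2024), and for pseudometric weights by Fan et al. (2026). Lolck et al. (2026, Lemma 29) quote this fact with the constant $1/6$. In this special case, Corollary 9 gives $1/4$. Proposition 15 carries the construction of atoms to higher order. It borrows the comparison of neighborhoods from Cohen-Addad et al. (2021) and the marking of nodes and clusters from Cao et al. (2024).

Planted partitions of random hypergraphs can be recovered by known methods, e.g., that of Cole and Zhu (2018). The point of Proposition 17 is the certificate of optimality.

## 3 Preliminaries

For $t\in\mathbb R$, let $t^\pm=\max\{0,\pm t\}$. A hyperedge is *attractive* if its cost is negative, and *repulsive* if it is positive. Throughout, $H\subseteq V$ has $h\ge2$ nodes, $D=\binom{h-1}{k-1}$, and $\delta(H)$ is the set of hyperedges that meet both $H$ and $V\setminus H$.

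For a partition $\mathcal A$ of $H$, a set $A\subseteq H$ and a set $Z\subseteq V\setminus H$, let
$$g_c(\mathcal A):=-\sum_{e\subseteq H}c_e(1-x^{\mathcal A}_e),\qquad c_Z(A):=\sum_{\substack{e\in\delta(H):\\ e\setminus H=Z,\ e\cap H\subseteq A}}c_e .$$
Thus, $g_c(\mathcal A)$ is the gain inside $H$ from merging the sets of $\mathcal A$.

**Definition 2.** Let $\Pi$ be a partition of $V$ and $\mathcal A=\Pi|_H$ the partition it induces on $H$. For $A\in\mathcal A$, write the cluster containing $A$ as $A\cup X_A$ with $X_A\cap H=\emptyset$. The partition $\Pi^A$ is obtained by moving all nodes of $H\setminus A$ to this cluster. The partition $\Pi^0$ is obtained by moving all nodes of $H$ to one new cluster.

**Definition 3.** The *influence* $s_u(c)$ of a node $u$ is the largest change of $\phi_c$ that can be caused, in any partition, by moving $u$ to another cluster, possibly a new one.

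**Lemma 4.** We have $s_u(c)\le\sum_{e\ni u}|c_e|$. For $k=3$, we also have $s_u(c)\le\sum_v|c_{uv}|+\frac n2\|M_u\|$. Here, $\|M_u\|$ is the spectral norm of the matrix $(c_{uvw})_{v,w\ne u}$ with zero diagonal.

*Proof.* Only hyperedges containing $u$ change, which gives the first bound. If $u$ leaves the nodes $S$ for the nodes $S'$, the triples contribute $\frac12(\mathbb 1_{S'}^\top M_u\mathbb 1_{S'}-\mathbb 1_S^\top M_u\mathbb 1_S)$. The second bound follows from $|S|+|S'|\le n$. ∎

For later comparison, we record what the earlier conditions require. Condition S21 is that, for all edges $ij$ in $H$,
$$\min_{\Pi\text{ splits }ij}g_c(\Pi|_H)\ \ge\max_{\Pi\text{ splits }ij}\Bigl(-\sum_{e\in\delta(H)}c_ex^\Pi_e\Bigr).\tag{1}$$
The proofs of S18 and S22 establish (1) for the edges to be joined, and S19 and S20 are special cases of S18. Each of these four conditions requires, for some $i\in H$,
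$$-\sum_{e\subseteq H:\ i\in e}c_e\ \ge\sum_{e\in\delta(H)}c_e^- .\tag{2}$$
The remaining conditions, S10–S12 and S14–S16, fix something only if there is a set $\emptyset\ne U\subsetneq V$ with
$$\sum_{e\in\delta(U)}c_e^-\ \le\ 7n\max_e|c_e| .\tag{3}$$

## 4 Partial Optimality Conditions

### 4.1 Join Conditions for General Graphs

The following proposition is our main condition. It lets us split the costs into a structured part $c'$ and a remainder $c''$ of which only the influence matters.

**Proposition 5.** Let $c=c'+c''$, and let $F$ be a set of pairs in $H$. Suppose that for every partition $\mathcal A$ of $H$ that splits a pair in $F$, there are numbers $q_A\ge0$ with $\sum_{A\in\mathcal A}q_A\le1$ such that
$$g_{c'}(\mathcal A)\ \ge\ \sum_{A\in\mathcal A}\sum_{Z\subseteq X_A}\bigl(q_A\,c'_Z(H)-c'_Z(A)\bigr)+\sum_{A\in\mathcal A}(1-q_A)\sum_{u\in A}s_u(c'')\tag{4}$$
for all pairwise disjoint sets $X_A\subseteq V\setminus H$. Then some optimal solution joins all pairs in $F$. If (4) is always strict, every optimal solution does.

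*Proof.* Let $\Pi$ split a pair in $F$, and let $\mathcal A$ and $X_A$ be as in Definition 2. Let $\Pi'=\Pi^A$ with probability $q_A$, and $\Pi'=\Pi^0$ with the remaining probability. Every outcome joins $H$.

We compute the expected change of $\phi_{c'}$. Hyperedges disjoint from $H$ do not change. Those inside $H$ contribute $-g_{c'}(\mathcal A)$. A hyperedge $e\in\delta(H)$ is joined by $\Pi$ exactly if $e\cap H\subseteq A$ and $e\setminus H\subseteq X_A$ for some $A$. It is joined by $\Pi^A$ exactly if $e\setminus H\subseteq X_A$, and it is split by $\Pi^0$. Hence, the expected contribution of $\delta(H)$ is the first double sum in (4).

Next, $\Pi'$ arises from $\Pi$ by moving nodes one at a time, and a node $u\in A$ is moved only if $\Pi^A$ is not chosen. So the expected change of $\phi_{c''}$ is at most the second double sum. By (4), some outcome satisfies $\phi_c(\Pi')\le\phi_c(\Pi)$, strictly if (4) is strict. Applying this to an optimal $\Pi$ proves both claims. ∎

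For $c''=0$ and $q=0$, inequality (4) follows from (1). Therefore, Proposition 5 contains S18–S22.

Positive $q_A$ are useful when the repulsion across the boundary is shared by many nodes of $H$. Let $\pi\in[1/h,1]$ be such that no node carries more than a share $\pi$ of it, i.e., for all $u\in H$ and all $Z$,
$$\sum_{e\in\delta(H):\ e\setminus H=Z,\ u\in e}(c'_e)^+\ \le\ \pi\sum_{e\in\delta(H):\ e\setminus H=Z}(c'_e)^+ .$$
The value $\pi=1$ is always admissible. Moreover, fix *loads*
$$\ell_u\ \ge\ s_u(c'')+\sum_{e\in\delta(H):\ u\in e}\frac{(c'_e)^-}{|e\cap H|}\qquad(u\in H).$$

**Corollary 6.** Proposition 5 remains true if (4) is replaced by
$$g_{c'}(\mathcal A)\ \ge\ \sum_{A\in\mathcal A}\min\{1,\pi|H\setminus A|\}\sum_{u\in A}\ell_u .\tag{5}$$

*Proof.* Let $q_A=(1-\pi|H\setminus A|)^+$. Then $q_A\le|A|/h$, so the $q_A$ sum to at most 1. Write $p=(c')^+$ and $w=(c')^-$. A union bound over the nodes of $H\setminus A$ gives $p_Z(A)\ge q_A\,p_Z(H)$. Hence,
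$$q_A\,c'_Z(H)-c'_Z(A)\le w_Z(A)-q_A\,w_Z(H)\le(1-q_A)\,w_Z(A).$$
Since $\sum_Zw_Z(A)\le\sum_{u\in A}(\ell_u-s_u(c''))$, the right-hand side of (4) is at most that of (5). ∎

### 4.2 The Threshold for Real Costs

For dense sets, a finer choice of $q$ gives the best possible constant.

**Proposition 7.** Let $h\ge k$, let $K$ be a positive integer, and let $c=c'+c''$. Suppose that

- $c'_e=0$ whenever $|e|<k$;
- $c'_e\le-1$ for all $k$-sets $e\subseteq H$;
- for each $Z$, the costs $c'_e$ of the $k$-sets $e\in\delta(H)$ with $e\setminus H=Z$ are non-negative and within a factor $K$ of each other.

If $s_u(c'')\le D/(kK)$ for all $u\in H$, some optimal solution joins $H$. If these inequalities are strict, every optimal solution does.

*Proof.* Let $\mathcal A$ be a partition of $H$ into at least two sets. Put $y_A=\binom{|A|-1}{k-1}/D$ and $q_A=y_A^K$. The ratios $(|A|-t)^+/(h-t)$ are at most 1 and non-increasing in $t$. Thus,
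$$y_A\le\tbinom{|A|}{s}\big/\tbinom hs\qquad(1\le s\le k-1).$$
The case $s=1$ shows that $\sum_Aq_A\le1$ and $q_A<1$.

Fix $Z$ with $c'_Z(H)>0$, let $s=k-|Z|$, and let $y=\binom{|A|}s/\binom hs$. The binomial theorem gives $y^K+Ky^{K-1}(1-y)\le1$, and so
$$\frac{c'_Z(A)}{c'_Z(H)}\ge\frac{y}{y+K(1-y)}\ge y^K\ge q_A .$$
Hence, the first double sum in (4) is non-positive. As $1-q_A\le K(1-y_A)$, the second is at most
$$\sum_{A\in\mathcal A}\frac{|A|}{k}\Bigl(D-\tbinom{|A|-1}{k-1}\Bigr)=\tbinom hk-\sum_{A\in\mathcal A}\tbinom{|A|}k\le g_{c'}(\mathcal A).$$
This bound is strict if the bounds on $s_u(c'')$ are. We apply Proposition 5 with $F=\binom H2$. ∎

**Definition 8.** Fix a background cost $r\ge0$, e.g., $r=1$ for complete graphs or $r=0$ for sparse ones. For $u\in V$ and $S\subseteq V$, let
$$\operatorname{dev}(u,S):=\sum_{\substack{e\ni u,\ |e|=k\\ e\setminus\{u\}\subseteq S}}|c_e+1|+\sum_{\substack{e\ni u,\ |e|=k\\ e\setminus\{u\}\not\subseteq S}}|c_e-r|+\sum_{e\ni u,\ |e|<k}|c_e| .$$
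A set $H$ with $h\ge k$ is *$\tau$-coherent* if $\operatorname{dev}(u,H)\le\tau D$ for all $u\in H$.

Coherence places no restriction on hyperedges disjoint from $H$.

**Corollary 9.** A $1/k$-coherent set is joined by some optimal solution. For $\tau<1/k$, a $\tau$-coherent set is joined by every optimal solution. For every $\tau>1/k$, there is an instance with a $\tau$-coherent set that is split by every optimal solution.

*Proof.* For the first two claims, apply Proposition 7 and Lemma 4 with $K=1$, $c'_e=-1$ for the $k$-sets in $H$, and $c'_e=r$ for all other $k$-sets.

For the third claim, let $V$ consist of $H$ and pairwise disjoint sets $Z_u$ of $k-1$ further nodes, one for each $u\in H$. The $k$-sets in $H$ have cost $-1$. The sets $\{u\}\cup Z_u$ have cost $-w$, where $w=\tau D-r$. All other $k$-sets meeting $H$ have cost $r$. The $k$-sets disjoint from $H$ have a cost exceeding the total attraction, and smaller hyperedges have cost 0. For large $h$, the set $H$ is $\tau$-coherent.

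No cluster of an optimal solution contains two of the sets $Z_u$. An optimal solution joining $H$ would therefore have value at least $-\binom hk-w$. The clusters $\{u\}\cup Z_u$ have value $-hw$. Since $\binom hk=hD/k$ and $\tau>1/k$, this is smaller for large $h$. ∎

### 4.3 The Threshold for Cubic Signs

In a *cubic sign instance*, we have $k=3$, all pairs have cost 0, and all triples have cost $\pm1$. A triple is *wrong* for $H$ if it is repulsive and inside $H$, or attractive and in $\delta(H)$. Corollary 9 permits a fraction $1/6$ of wrong triples at each node. We reach the exact threshold by letting the choice of the map depend also on $|X_A|$. Let $\rho=\sqrt5-2\approx0.236$, so that $\rho^2+4\rho=1$.

**Proposition 10.** In a cubic sign instance, let $h\ge3$, and let every node of $H$ lie in at most $d:=\rho\binom{h-1}2$ wrong triples. Then every optimal solution joins $H$.

*Proof.* Suppose an optimal $\Pi$ splits $H$. Let $A$ be a largest set of $\Pi|_H$, and put $B=H\setminus A$, $a=|A|$, $b=|B|\ge1$ and $m=|X_A|$.

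Firstly, let $a\le h/2$. Then $\Pi$ joins at most a quarter of the triples in $H$. In passing to $\Pi^0$, a wrong triple inside $H$ reduces the gain by at most 2, and one in $\delta(H)$ by at most 1. Thus,
$$\phi_c(\Pi^0)-\phi_c(\Pi)\le-\tfrac34\tbinom h3+hd=\bigl(3\rho-\tfrac34\bigr)\tbinom h3<0,$$
a contradiction.

Secondly, let $a>h/2$, so $a\ge2$. Let $t\le bd$ be the number of wrong triples with two nodes in $A$ and one in $B$. We first bound the change from $\Pi$ to $\Pi^0$ on the triples that meet $B$.

The $ab(h-2)/2$ triples in $H$ meeting both $A$ and $B$ each contribute $-1$, plus 2 if they are wrong. Any other triple meeting $B$ contributes at most 1 if it is wrong, and at most 0 otherwise. Each penalty is at most the number of nodes the triple has in $B$, except that the $t$ triples above exceed this number by 1. So the total change on these triples is at most $-G$, where
$$G:=\tfrac12ab(h-2)-bd-t .$$

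The other triples that change are the $m\binom a2+a\binom m2$ triples in $A\cup X_A$ that meet both $A$ and $X_A$. Let $W_s$ be the number of attractive ones with $s$ nodes in $A$. Then $W_1\le a\binom m2$ and $W_1+2W_2+2t\le ad$. These triples contribute
$$2(W_1+W_2)-m\tbinom a2-a\tbinom m2\ \le\ ad-2t-m\tbinom a2 .$$
As $\Pi^0$ is no better than $\Pi$, we get $m\binom a2\le hd-\frac12ab(h-2)$, that is,
$$m\,a(a-1)\le(h-2)\bigl(\rho h(h-1)-ab\bigr).\tag{6}$$

Now consider $\Pi^A$. It agrees with $\Pi$ on all triples disjoint from $B$. Among the triples meeting $B$, it joins those joined by $\Pi^0$ and exactly
$$m\Bigl(\tbinom h2-\tbinom a2\Bigr)+b\tbinom m2=\tfrac12\,bm(h+a+m-2)$$
others. As $\Pi^A$ is no better than $\Pi$, this number is at least $G\ge\frac12ab(h-2)-2bd$. Hence,
$$m(h+a+m-2)\ge(h-2)\bigl(a-2\rho(h-1)\bigr).\tag{7}$$

We show that (6) and (7) are incompatible. We have
$$\rho h(h-1)-ab\le a(a-1)\Bigl(\rho-\frac b{2h}\Bigr).$$
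Indeed, this is equivalent to $\rho(h+a-1)\le a-a(a-1)/(2h)$. With $1/4>\rho$ in place of $\rho$, the latter reads $(h-a)(h-2a)\le h+2a$, which is true for $a>h/2$. So (6) yields $0\le m\le(h-2)(\rho-b/(2h))$. In particular, $h+a+m-2\le(2+\rho)h$. Therefore,
$$m(h+a+m-2)\le(h-2)\bigl((2\rho+\rho^2)h-b\bigr)=(h-2)(a-2\rho h),$$
which contradicts (7). ∎

**Proposition 11.** For every $\rho'>\rho$, there is a cubic sign instance with a set $H$ such that every node of $H$ lies in at most $\rho'\binom{h-1}2$ wrong triples and every optimal solution splits $H$.

*Proof.* Choose $\rho<\xi<\eta<\min\{\rho',1/4\}$, and let $p=(\eta-\xi^2)/(2\xi)\in(0,1)$. Let $H=A\cup\{v\}$ with $|A|=h-1$, and let $V=H\cup X$ with $\lfloor\xi h\rfloor$ further nodes $X$. We describe triples by the sets their nodes belong to.

- Triples of the types $AAA$, $AXX$ and $XXX$ are attractive.
- Triples of the types $vAX$ and $vXX$ are repulsive.
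- Independently, triples of type $AAX$ are attractive with probability $p$, and triples of type $vAA$ with probability $1-\eta$.

Let $h\to\infty$. By Hoeffding's inequality, there is an outcome in which, for each node and each type, the number of attractive triples is within $o(h^2)$ of its mean. As $\xi^2+2p\xi=\eta$, every node of $H$ then lies in $(\eta+o(1))h^2/2$ wrong triples.

Consider a partition that joins $H$ and leaves a set $Y\ne\emptyset$ of nodes outside the cluster of $H$. We merge all clusters. This newly joins at least $|Y|(|X|-1)(h-1)/2$ triples of type $AXX$, all triples of type $AAY$, and $O(|Y|h)$ triples containing $v$. All other newly joined triples are attractive. The objective thus decreases by at least
$$|Y|\,\frac{h^2}2\bigl(\xi+2p-1-o(1)\bigr)=|Y|\,\frac{h^2}2\Bigl(\frac{\eta-\xi}\xi-o(1)\Bigr)>0 .$$
So $\{V\}$ is the best partition joining $H$. However, the triples containing $v$ have total cost $\frac{h^2}2(2\eta-1+2\xi+\xi^2+o(1))$. This is positive because $\eta,\xi>\rho$. Separating $v$ therefore improves $\{V\}$. ∎

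## 5 Deciding Partial Optimality Efficiently

In this section, all costs and parameters are rational.

### 5.1 Testing a Given Subset

Let $c',c'',\pi$ and $\ell$ be as in Corollary 6. For a pseudometric $d$ on $H$ with values in $[0,1]$, define
$$\Psi(d):=\sum_{e\subseteq H}(c'_e)^-\max_{uv\subseteq e}d_{uv}-\sum_{e\subseteq H}(c'_e)^+\min\Bigl\{1,\sum_{uv\subseteq e}d_{uv}\Bigr\}-\sum_{u\in H}\ell_u\min\Bigl\{1,\pi\sum_{v\in H}d_{uv}\Bigr\}.$$

**Proposition 12.** Each of the following conditions can be tested in polynomial time and implies (5) for every partition of $H$ that splits the pair $ij\subseteq H$. Their strict versions imply that (5) is strict.

(a) $\Psi(d)\ge0$ for all $d$ with $d_{ij}=1$.

(b) $c'_e\le0$ for all $e\subseteq H$, and $\lambda_2\ge2\pi h\max_u\ell_u$. Here, $\lambda_2$ is the second smallest eigenvalue of the Laplacian $L$ on $H$ in which $uv$ has the weight $\sum_{uv\subseteq e\subseteq H}|c'_e|/\binom{|e|}2$.

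*Proof.* (a) The function $\Psi$ is a sum of maxima of affine functions, so minimizing it is a linear program of polynomial size. At the 0/1 pseudometric of a partition, it equals the slack in (5).

(b) A split hyperedge contributes at most $|c'_e|$ to the weight of the split pairs. Thus,
$$g_{c'}(\mathcal A)\ge\frac12\sum_{A\in\mathcal A}\mathbb 1_A^\top L\,\mathbb 1_A\ge\frac{\lambda_2}{2h}\sum_{A\in\mathcal A}|A|\,|H\setminus A| ,$$
and (5) follows. The bound on $\lambda_2$ is a test of positive semidefiniteness. ∎

Test (a) accepts whenever S22 or the almost-clique rule does. To see this, take $c''=0$ and the smallest loads. Averaging over the cuts $\{v: d_{iv}\le t\}$ with $t\in[0,1)$ shows that the first sum in $\Psi$ is at least the minimum attraction of an $ij$-cut in $H$. The other two sums are at most $\sum_{e\subseteq H}c_e^+$ and $\sum_{e\in\delta(H)}c_e^-$.

### 5.2 Searching for Subsets up to the Thresholds

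We use the following theorem of Arora, Karger and Karpinski (1999). Call a polynomial in $N$ variables *$C$-smooth* if each monomial of degree $t$ has a coefficient of absolute value at most $CN^{-t}$. For fixed degree, fixed $C$ and fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a point of $\{0,1\}^N$ at which a given $C$-smooth polynomial is within $\epsilon$ of its minimum over $\{0,1\}^N$.

**Proposition 13.** Fix $k$, $r$ and $0\le\tau'<\tau\le1/2$. There is a deterministic polynomial-time algorithm that, given two nodes $i,j$ contained in a common $\tau'$-coherent set, finds a $\tau$-coherent set containing both.

*Proof.* Let $H\ni i,j$ be $\tau'$-coherent. We generate polynomially many candidates and test each for $\tau$-coherence. In particular, we try all values of $h$. Sets of bounded size are enumerated, so we may assume that $h$ exceeds any given constant.

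Let $\theta=(\tau+\tau')/2$, and let $\gamma\le1/10$ be a small positive constant. For all $v$, $S$ and $S'$,
$$|\operatorname{dev}(v,S)-\operatorname{dev}(v,S')|\le(1+r)\,|S\triangle S'|\,\max\{|S|,|S'|\}^{k-2}.\tag{8}$$
For sets of size at most $2h$ that differ in at most $\gamma h$ nodes, this is $O(\gamma)D$, with a constant depending only on $k$ and $r$.

*Step 1: a small set containing most of $H$.* Call a $k$-set *heavy* if its cost is below $-1/4$. Call two nodes *adjacent* if they lie together in at least $M/6$ heavy sets, where $M=\binom{h-2}{k-2}$. Note that $(k-1)D=(h-1)M$.

A node $u\in H$ has $\operatorname{dev}(u,H)\le D/2$. It therefore lies in at most $3D$ heavy sets, of which at least $D/3$ are inside $H$. So $u$ is adjacent to at most $18(h-1)$ nodes, and to at least $(h-1)/6$ nodes of $H$.

Choose a constant $t$ with $(5/6)^t\le\gamma$. As adjacency is symmetric, the closed neighborhoods of $t$ independent random nodes of $H$ miss at most $\gamma h$ nodes of $H$ in expectation. By trying all $t$-tuples of nodes, we obtain a set $W$ with $|W|\le18th$ and $|H\setminus W|\le\gamma h$. We delete from $W$ all $v$ with $\operatorname{dev}(v,\emptyset)>(2+r)D$. No node of $H$ has this property.

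*Step 2: a smooth program.* Identify $S\subseteq W$ with its characteristic vector $z$. For $v\in W\cup\{i,j\}$, the function $P_v(z)=\operatorname{dev}(v,S)/(\theta D)$ is a polynomial. Its constant term is $O(1)$, and its other monomials have degree $k-1$ and coefficients $O(h^{1-k})$.

If $\gamma$ is small, (8) shows that at $S=H\cap W$, all $P_v$ with $v\in H$ are at most a constant $\kappa<1$. Choose a constant integer $m$ with $\kappa^m\le\gamma^2$, and let
$$\Phi(z)=\frac1h\sum_{v\in W}z_vP_v(z)^m+P_i(z)^m+P_j(z)^m+\Bigl(1-\frac1h\sum_{v\in W}z_v\Bigr)^2 .$$
In the expansion of $\Phi$, a monomial of degree $s$ arises $O(1)$ times, each time with a coefficient $O(h^{-s})$. For the first sum, this holds because the monomial must contain $z_v$. As $|W|=O(h)$, the polynomial $\Phi$ is $O(1)$-smooth. Its value at $H\cap W$ is at most $4\gamma^2$. We can thus find $S\subseteq W$ with value at most $5\gamma^2$.

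*Step 3: pruning.* All terms of $\Phi$ are non-negative at $S$. Hence, $\bigl||S|-h\bigr|\le3\gamma h$, both $P_i$ and $P_j$ are at most 1, and at most $5\gamma^2h$ nodes $v\in S$ have $P_v>1$. Remove these nodes, add $i$ and $j$, and call the result $H'$. Then $|H'\triangle S|\le5\gamma^2h+2\le\gamma h$.

By (8), every $v\in H'$ has $\operatorname{dev}(v,H')\le(\theta+O(\gamma))D$. Moreover, $\binom{|H'|-1}{k-1}\ge(1-O(\gamma))D$. As $\theta<\tau$, the set $H'$ is $\tau$-coherent if $\gamma$ is small enough. ∎

**Corollary 14.** For fixed $k$, $r$ and $0<\epsilon<1/k$, one can compute in deterministic polynomial time a set of pairs that are joined by every optimal solution and that include all pairs in all $(1/k-\epsilon)$-coherent sets. For cubic sign instances and $0<\epsilon<\sqrt5-2$, the same holds for all sets $H$ with $h\ge3$ in which every node lies in at most $(\sqrt5-2-\epsilon)\binom{h-1}2$ wrong triples.

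*Proof.* Run the algorithm of Proposition 13 for every pair, and keep the pairs for which a $\tau$-coherent set is found. For the first claim, take $\tau=1/k-\epsilon/2$ and apply Corollary 9. For the second, take $r=1$, so that $\operatorname{dev}(u,H)$ is twice the number of wrong triples at $u$. Then take $\tau=2\rho<1/2$ and apply Proposition 10. ∎

### 5.3 A Linear-Time Algorithm

A *disagreement* of a partition is a split attractive hyperedge or a joined repulsive one. Let $\mathrm{OPT}$ be the least number of disagreements of any partition.

**Proposition 15.** Fix $k$ and a positive integer $K$. Suppose $1\le|c_e|\le K$ for all $k$-sets, and $c_e=0$ for all smaller hyperedges. In time $O(n^k+n^3)$, one can compute a partition $\mathcal P$ of $V$ such that every optimal solution joins every set of $\mathcal P$, and $\mathcal P$ splits only $O(\mathrm{OPT})$ attractive hyperedges.

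*Proof.* Let $\operatorname{err}(u,S)$ count the $k$-sets $e\ni u$ that are repulsive with $e\setminus\{u\}\subseteq S$, or attractive with $e\setminus\{u\}\not\subseteq S$. It satisfies (8) without the factor $1+r$. Let $\eta=1/(2K^2(4k)^k)$.

*Algorithm.* For each node $u$ that lies in $t_u\ge1$ attractive hyperedges, let $h_u$ be the largest integer with $\binom{h_u-1}{k-1}\le t_u$. Let $S_u$ consist of $u$ and all nodes that share at least $\frac12\binom{h_u-2}{k-2}$ attractive hyperedges with $u$. Call $u$ *regular* if $|S_u|\ge k$ and $\operatorname{err}(u,S_u)\le\eta|S_u|^{k-1}$. For regular $u$, let
$$H_u=\{v\in S_u:\ v\text{ is regular and }|S_v\triangle S_u|\le\eta|S_u|\},$$
and *accept* $H_u$ if $|S_u\setminus H_u|\le\eta|S_u|$. Output the finest partition $\mathcal P$ that joins all accepted sets. The counts take time $O(n^k)$, and the symmetric differences take time $O(n^3)$.

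*Accepted sets are joined.* Let $H=H_u$ be accepted, and let $s=|S_u|$. If $s<2k$, then $H=S_u$. In any case, $h\ge\max\{k,s/2\}$, and so $D\ge(s/(2k))^{k-1}$. Every $v\in H$ has $|S_v|\le2s$ and $|S_v\triangle H|\le2\eta s$. Hence,
$$\operatorname{err}(v,H)\le2\eta(2s)^{k-1}\le\frac D{4kK^2}.$$
Define $c'$ by replacing each cost counted here by $-1$ inside $H$ and by $+1$ in $\delta(H)$. By Lemma 4, $s_v(c-c')\le(K+1)D/(4kK^2)<D/(kK)$. Proposition 7 shows that every optimal solution joins $H$.

*Few attractive hyperedges are split.* Fix any partition $\Pi$, let $N$ be its number of disagreements, and let $\gamma>0$ be sufficiently small in terms of $k$ and $\eta$. Consider a cluster $C$ of size $h\ge k$, and put $D_C=\binom{h-1}{k-1}$ and $M=\binom{h-2}{k-2}$. Call $u\in C$ *good* if $\operatorname{err}(u,C)\le\gamma D_C$, and *bad* otherwise. Call $C$ *good* if it has at most $\gamma h$ bad nodes.

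Let $u$ be good. Then $|t_u-D_C|\le\gamma D_C$, and so $\binom{h_u-2}{k-2}\in[M/2,3M/2]$. For large $h$, this holds because $h_u/h$ is close to 1. For bounded $h$, it holds because $\gamma D_C<1$ forces $h_u=h$.

Each node of $S_u\triangle C$ thus shares at least $M/4$ disagreements with $u$. This gives $|S_u\triangle C|\le4(k-1)\gamma D_C/M\le4\gamma h$. In particular, $|S_u|\ge\max\{k,h/2\}$ and $\operatorname{err}(u,S_u)=O(\gamma)h^{k-1}$. So $u$ is regular.

Now let also $C$ be good. Any good $v\in C$ has $|S_v\triangle S_u|\le8\gamma h$, so $H_u$ contains all good nodes of $C\cap S_u$. Hence, $|S_u\setminus H_u|\le5\gamma h$, and $H_u$ is accepted. It contains $u$ and more than half of $C$. Any two such sets intersect, so $\mathcal P$ joins all good nodes of $C$.

An attractive hyperedge split by $\mathcal P$ is therefore split by $\Pi$, or lies in a cluster and contains a bad node, or lies in a cluster that is not good. There are at most $N$ of the first kind. The sum of $D_C$ over all bad nodes is at most $kN/\gamma$, which bounds the second kind. A cluster that is not good has $hD_C/k$ hyperedges and more than $\gamma h$ bad nodes, so there are at most $N/\gamma^2$ of the third kind. Choosing $\Pi$ with $N=\mathrm{OPT}$ completes the proof. ∎

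For $k\ge3$, the time is linear in the size of the input. The bound $O(\mathrm{OPT})$ has the best possible order. To see this, take $t$ disjoint pairs of attractive hyperedges, the two in each pair sharing one node, with unit costs and all other $k$-sets repulsive. Then $\mathrm{OPT}=t$, and some optimal solution splits one hyperedge of each pair.

## 6 Combining Partial Optimality Conditions

The joins certified by Corollary 14, Proposition 15 and the strict tests of Proposition 12 hold in every optimal solution. They can therefore be applied simultaneously. Contracting the joined sets, and adding up the costs of hyperedges that become identical, yields a smaller instance of the same order. All other conditions, including the cut conditions of Stein et al. (2025), can then be applied to this instance.

## 7 Effectiveness

### 7.1 Instances with Few Wrong Signs

The first comparison includes S18 and S21 for all subsets $H$, regardless of whether these can be found efficiently.

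**Proposition 16.** There are arbitrarily large cubic sign instances with $\mathrm{OPT}=O(n^2)$ and $\Theta(n^3)$ attractive triples for which none of S10–S12, S14–S16 and S18–S22 fixes anything. The algorithm of Proposition 15, followed by S10, solves them.

*Proof.* Let $V=U_1\cup U_2$ with $|U_1|=|U_2|=N=n/2$. Let $Q$ consist of $\lceil N^{2/3}\rceil$ nodes of each $U_s$. A triple is attractive if and only if it lies in $U_1$, $U_2$ or $Q$.

The partition $\{U_1,U_2\}$ has $(1+o(1))N^2$ disagreements, of which $o(N^2)$ contain any given node. For large $N$, all nodes are good in the proof of Proposition 15, so $U_1$ and $U_2$ are contracted. The remaining pair has positive cost and is split by S10.

Every cut of $V$ is crossed by $\Omega(N^2)$ attractive triples, so (3) fails. It remains to refute (1) for all $H$ and all distinct $i,j\in H$. Separating only $i$ shows that the left-hand side of (1) is at most $(\frac12+o(1))N^2$. The right-hand side is non-negative. We bound it from below by partitions with one cluster that is not a singleton.

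If some $U_s$ has at least four nodes both inside and outside $H$, the cluster $U_s\setminus\{i\}$ gives at least $(\frac32-o(1))N^2$. Otherwise, $H$ differs in at most six nodes from one of $\emptyset$, $U_1$, $U_2$ and $V$.

- Near $\emptyset$, the left-hand side is $O(1)$, and the cluster $U_s\setminus\{i\}$ containing $j$ gives $\Omega(N^2)$.
- Near $U_1$ or $U_2$, the cluster $Q\setminus\{i\}$ gives $(1-o(1))N^2$.
- Near $V$, separating only $i$ shows that the left-hand side is at most $-(1-o(1))N^2$.

In every case, (1) fails. ∎

### 7.2 Partition Data Set

In the partition data set of Stein et al. (2025), the nodes form four parts of sizes $n/8$, $n/4$, $n/4$ and $3n/8$. Each pair is an edge with probability $p_E$, and edges are added if a part is disconnected. Edges and triangles receive independent Gaussian costs with standard deviation $0.1+0.3\alpha$. The mean is $-(1-\alpha)$ inside a part and $1-\alpha$ otherwise. Finally, edge costs are scaled by $1-\beta$ and triangle costs by $\beta$.

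**Proposition 17.** Fix $p_E,\beta\in(0,1]$ and $\alpha\in[0,1)$. With probability tending to 1 as $n\to\infty$:

(a) None of S10–S12, S14–S16, S18–S20 and S22 fixes anything.

(b) A polynomial-time algorithm based on Proposition 12(b) and S10 fixes all variables.

*Proof.* A symmetric random matrix of order at most $n$ whose entries on and above the diagonal are independent, centered and of bounded sub-Gaussian norm has spectral norm $O(\sqrt n)$ with probability $1-O(e^{-n})$ (Vershynin, 2018, Corollary 4.4.8). Let $\mu=\beta(1-\alpha)$. This bound, Hoeffding's inequality and Gaussian tail bounds show that the following hold with probability tending to 1.

1. Any two nodes have $(p_E^2+o(1))|U|$ common neighbors in each part $U$.
2. The graph and its subgraphs induced by the parts have a second Laplacian eigenvalue $\Omega(n)$. Indeed, their degrees are $\Omega(n)$, and their centered adjacency matrices have norm $O(\sqrt n)$. In particular, no edges are added.
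3. All costs are $O(\sqrt{\log n})$ in absolute value, and the triangles at each edge have total attraction $\Omega(n)$.
4. The average cost $t_{uv}$ of the triangles at an edge $uv$ is $\mu+o(1)$ if $uv$ connects two parts. If $uv$ lies in a part $U$, it is $\mu(1-2|U|/n)+o(1)$, where $1-2|U|/n\in[\frac14,\frac34]$.
5. For each node $u$, the matrix $M_u$ of the centered triangle costs has norm $O(\sqrt n)$.

(a) By 2 and 3, every set $S$ has boundary attraction $\Omega(n^2\min\{|S|,n-|S|\})$. So (3) fails. The left-hand side of (2) is $O(h^2\sqrt{\log n})$, so (2) requires $n-h=O(\sqrt{\log n})$. In this case, the left-hand side is $-\sum_{e\ni i}c_e+o(n^2)$, which is negative by 1 and 4. So (2) fails as well.

(b) Compute $\hat\mu=\max_{uv}t_{uv}=\mu+o(1)$. By 2 and 4, the connected components of the edges with $t_{uv}<7\hat\mu/8$ are the four parts. Let $c'$ be $-\hat\mu$ on triangles inside a part, $\hat\mu$ on other triangles, and 0 elsewhere. Let $H$ be a part.

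By 3 and 5, the second bound of Lemma 4 provides computable loads $\ell_u=o(n^2)$.

By 1, each node outside $H$ forms $\Omega(n^2)$ triangles with two nodes of $H$, of which at most $n$ contain a given node of $H$. Each edge outside $H$ forms $\Omega(n)$ triangles with a node of $H$, of which at most one contains a given node of $H$. So some $\pi=O(1/n)$ is admissible.

Every edge in $H$ has weight $\Omega(n)$ in the Laplacian of Proposition 12(b). By 2, $\lambda_2=\Omega(n^2)$, whereas $2\pi h\max_u\ell_u=o(n^2)$. The strict test thus succeeds for all four parts. After their contraction, all pairs and triples have positive costs of order $n^3$, and S10 splits them. ∎

## 8 Conclusion

Relocating a node set to a randomly chosen cluster strengthens the subset join conditions for cubic correlation clustering and extends them to every order. For dense sets, the resulting noise thresholds, $1/k$ for real costs and $\sqrt5-2$ for cubic signs, are exact. They can be approached arbitrarily closely in polynomial time.

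For sets whose inside is sparse, we can test a given candidate but do not search over all candidates. The degree of the polynomial in Corollary 14 grows as $\epsilon$ decreases, and we have not evaluated the algorithms numerically. The threshold for signs at orders $k\ge4$ remains open.
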